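\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\epsilon}

\title{On Krause's model in dimension two and higher: large uniform populations on a ball of any radius reach consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Krause's model with opinions in $\RR^d$, $d\geq2$, in which every agent moves to the average of the opinions at Euclidean distance less than 1 from its own. We prove that $n$ opinions drawn independently and uniformly from a ball of any fixed radius $L$ reach exact consensus, except with probability exponentially small in $n$. In the limit of many agents, balls thus have no consensus threshold. The same holds for every rotation-invariant law with bounded connected support and no atom at the origin. As $n\to\infty$, the consensus time stays bounded, and its largest value over such laws of radius $L$ is asymptotic to $\frac{d+1}{d-1}L^2$. For an isotropic Gaussian law of any variance, one final cluster contains all but $o(n)$ agents. The proofs use a continuum of agents. For the continuum, bounded rotation-invariant initial conditions reach consensus in finite time, even if the agents have different confidence bounds within a compact subinterval of $(0,\infty)$.
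\end{abstract}

\section{Introduction}\label{sec:intro}

Bounded confidence models are meant to explain how agents who only ever compromise can end up in lasting disagreement. The best known is due to Krause \cite{Krause,HK}. There are $n$ agents, agent $i$ holds an opinion $x_i(t)\in\RR^d$, and all opinions are updated simultaneously by
\begin{equation}\label{eq:model}
x_i(t+1)=\frac{\sum_{j:\norm{x_i(t)-x_j(t)}<1}x_j(t)}{\sum_{j:\norm{x_i(t)-x_j(t)}<1}1},
\end{equation}
where $\norm{\cdot}$ is the Euclidean norm. The agents $j$ in these sums are the \emph{neighbors} of $i$. After finitely many steps the opinions stop moving and form \emph{clusters} at mutual distances at least 1. We speak of \emph{consensus} if there is only one cluster.

The basic question is what happens to a large population spread evenly over a region much wider than the confidence bound. For an interval, Hegselmann \cite{Hegselmann} conjectured that enough equally spaced agents would reach consensus, whatever the length. Simulations point the other way \cite{Lorenz,BHT}: beyond a threshold, the population splits into clusters a little more than 2 apart. Blondel, Hendrickx and Tsitsiklis \cite{BHT} related this spacing to stability under a perturbing agent, and conjectured that large random populations reach stable equilibria. They also studied a model with a continuum of agents, and showed that it approximates \eqref{eq:model} over finite horizons under regularity assumptions. Using that model and extensive computations, Wedin \cite{Wedin} proved consensus for large uniform populations on intervals of length at most $5.2$ or close to $6$. Wedin and Hegarty \cite{WH} constructed a symmetric regular continuum on the line that never reaches consensus.

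Less is known for $d\geq2$. Simulations again show clusters and a consensus threshold; see \cite{Fortunato} and the last section of \cite{BHT}, which also describes the obstacles to an analysis. Bounds on the probability of consensus appear in \cite{Li} and, for an asynchronous version, in \cite{LL}. The bound in \cite{LL} requires the confidence bound to exceed the radius of the opinion space. We know of no earlier result that determines the outcome of \eqref{eq:model}, as $n\to\infty$, for uniform opinions on a region of arbitrary size.

In this paper, we determine the outcome for balls in every dimension $d\geq2$. There is no threshold: for every radius, a sufficiently large uniform population reaches consensus. This holds for random opinions, with probability tending to 1, and for all sufficiently fine grids. The analogue of Hegselmann's conjecture is therefore true for these balls. The result extends to rotation-invariant laws with bounded connected support and no atom at the origin, and we find the worst-case consensus time over these laws, including its leading constant. If boundedness is replaced by Gaussian tails, we prove that all but a vanishing fraction of the agents agree. The radius is always fixed before $n$ grows, and we do not estimate how large $n$ must be.

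Three earlier ideas lie behind our approach. First, Canuto, Fagnani and Tilli \cite{CFT} proved convergence to separated point masses for a mean-preserving continuum variant of \eqref{eq:model}. A rotation-invariant limit of this kind is a single point when $d\geq2$, a remark which to our knowledge originates in their work. Second, a regular polygon of agents contracts slowly under \eqref{eq:model}; this gives the quadratic lower bound on the convergence time in \cite{BBCN}. Third, the passage from finite-time consensus of a continuum to consensus of a random sample was used on the line in \cite{Wedin}.

An asymptotic statement about a symmetric continuum does not give consensus for a sample, which is not symmetric and may leave agents behind. We need the whole support of the continuum to collapse in finite time. The difficulty is that the order of the distances to the origin is not preserved: an inner agent that barely sees the outermost shell can jump onto it while that shell moves inwards. We show that such jumps cannot keep the radius from decreasing. This argument uses no Lyapunov function. For the continuum it also covers unequal confidence bounds, a setting in which general initial conditions need not converge at all \cite{ET}.

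We state the results on the discrete-agent model in Section \ref{sec:discrete}, and analyze the continuous-agent model in Section \ref{sec:continuum}. In Section \ref{sec:link} we relate the two models and prove the results of Section \ref{sec:discrete}. Section \ref{sec:concl} lists open questions. Two technical proofs are in the Appendix. Throughout, $d\geq2$ is fixed.

\section{The discrete-agent model}\label{sec:discrete}

\subsection{Basic properties and convergence}

Let $B(x,\rho)$ be the open ball with center $x$ and radius $\rho$. For a probability measure $\mu$ on $\RR^d$, put
\begin{equation*}
u_\mu(x,\rho)=\frac{1}{\mu(B(x,\rho))}\int_{B(x,\rho)}y\,d\mu(y).
\end{equation*}
The denominator is positive for $x\in\supp\mu$. Where it vanishes we set $u_\mu(x,\rho)=x$. We write $u_\mu(x)=u_\mu(x,1)$, and let $U\mu$ be the image of $\mu$ under $u_\mu$. Under \eqref{eq:model}, the empirical measure $\frac1n\sum_i\delta_{x_i(t)}$ evolves by the operator $U$.

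The \emph{radius} of $\mu$ is $R(\mu)=\sup\{\norm{x}:x\in\supp\mu\}$. By convexity, $\norm{u_\mu(x,\rho)-x}<\rho$ and $R(U\mu)\leq R(\mu)$. If $R(\mu)<1/2$, then $U\mu$ is a point mass.

We also use the notation
\begin{equation*}
\langle f\rangle_\mu=\iint_{\norm{x-y}<1}f(x,y)\,d\mu(x)\,d\mu(y),
\end{equation*}
and define $E(\mu)=\langle1-\norm{x-y}^2\rangle_\mu\in[0,1]$. The function $E$ is continuous under weak convergence. Up to an affine change, it is the potential function in the proof of Theorem 3 of \cite{BHT}. We recall the computation, which does not depend on the dimension.

\begin{prop}\label{prop:energy}
Let $\Delta(x)=u_\mu(x)-x$. Then
\begin{equation}\label{eq:energy}
E(U\mu)-E(\mu)\geq\big\langle\norm{\Delta(x)+\Delta(y)}^2\big\rangle_\mu .
\end{equation}
If $\mu$ has a finite first moment, then also
\begin{equation}\label{eq:virial}
\big\langle\norm{x-y}^2\big\rangle_\mu\leq2\int\norm{x}\,\norm{\Delta(x)}\,d\mu(x).
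\end{equation}
\end{prop}
\begin{IEEEproof}
The average of $y-x$ over the neighbors $y$ of $x$ is $\Delta(x)$. By symmetry in $x$ and $y$,
\begin{multline*}
\big\langle(x-y)\cdot(\Delta(x)-\Delta(y))\big\rangle_\mu\\
=-\big\langle\norm{\Delta(x)}^2+\norm{\Delta(y)}^2\big\rangle_\mu .
\end{multline*}
We have $E(U\mu)\geq\langle1-\norm{x-y+\Delta(x)-\Delta(y)}^2\rangle_\mu$, and expanding the square gives \eqref{eq:energy}. For \eqref{eq:virial}, note that $\langle\norm{x-y}^2\rangle_\mu=2\langle x\cdot(x-y)\rangle_\mu=-2\langle x\cdot\Delta(x)\rangle_\mu$.
\end{IEEEproof}

The well-known termination of \eqref{eq:model} follows. The diagonal terms in \eqref{eq:energy} show that the displacements tend to 0. By \eqref{eq:virial}, from some time on all neighbors are less than $1/2$ apart. Being neighbors is then an equivalence relation, so the number of distinct opinions drops at every step until an equilibrium is reached. If the final clusters contain fractions $w_k$ of the agents, the final value of $E$ is $\sum_kw_k^2$. Hence, for the initial empirical measure $\hat\mu$,
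\begin{equation}\label{eq:giant}
\max_kw_k\geq E(U^t\hat\mu)\qquad\text{for every }t.
\end{equation}

\subsection{Consensus in large populations}

We call $\mu$ \emph{isotropic} if it is invariant under all orthogonal maps. We call it \emph{admissible} if, in addition, its support is connected and $\mu(\{0\})=0$. Every isotropic density with connected support is admissible, and so is the uniform law on a sphere centered at the origin. Our main result is deterministic.

\begin{thm}\label{thm:main}
Let $d\geq2$, and let $\mu$ be admissible with $R(\mu)=L<\infty$. There is an integer $\tau(\mu)$ with the following property. Consider any sequence of finite initial configurations whose empirical measures $\hat\mu_n$ converge weakly to $\mu$ and satisfy
\begin{equation}\label{eq:outliers}
\limsup_{n\to\infty}R(\hat\mu_n)<L+1.
\end{equation}
For all large $n$, the system \eqref{eq:model} first reaches consensus at time $\tau(\mu)$, $\tau(\mu)+1$ or $\tau(\mu)+2$, and the consensus value tends to 0 as $n\to\infty$. Moreover, as $L\to\infty$, the largest value of $\tau(\mu)$ over admissible laws of radius $L$ is
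\begin{equation*}
(1+o(1))\,\frac{d+1}{d-1}\,L^2 .
\end{equation*}
\end{thm}

The constant in \eqref{eq:outliers} cannot be improved. An agent of norm $L+1$, added to a sample from $\mu$, never interacts with the others.

\begin{cor}\label{cor:main}
Let $d\geq2$ and $0<L<\infty$.

(a) Let $\mu$ be admissible with radius $L$, for example uniform on $B(0,L)$. There are $c,C>0$, depending on $\mu$, such that $n$ independent opinions with law $\mu$ reach consensus by time $\tau(\mu)+2$ with probability at least $1-Ce^{-cn}$.

(b) There is a weak neighborhood of this $\mu$ such that the same conclusion holds, with other constants $c,C$, for every law of radius at most $L+1/2$ in that neighborhood, isotropic or not.

(c) For all sufficiently small $h>0$, the system with one agent at each point of $h\mathbb{Z}^d\cap B(0,L)$ reaches consensus.
\end{cor}

A single cluster is stable with respect to a perturbing agent. Part (a) therefore also gives the higher-dimensional analogue of Conjecture 1 of \cite{BHT} for bounded admissible laws. For unbounded laws we prove the following.

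\begin{thm}\label{thm:gauss}
Let $d\geq2$, and let $\mu$ be admissible with $\int e^{\kappa\norm{x}^2}d\mu(x)<\infty$ for some $\kappa>0$. Start \eqref{eq:model} from the first $n$ terms of an independent sequence with law $\mu$. Almost surely, the fraction of agents in the largest final cluster tends to 1 as $n\to\infty$.
\end{thm}

This covers the centered Gaussian law with covariance $\sigma^2I$, however large $\sigma$ is. The three results are proved in Section \ref{sec:link}.

\section{The continuous-agent model}\label{sec:continuum}

Following \cite{BHT}, we index the agents by $\alpha\in[0,1]$, and write $|A|$ for the Lebesgue measure of a set of agents. Agent $\alpha$ has an opinion $x_t(\alpha)\in\RR^d$ and a confidence bound $\rho(\alpha)\in[1,\Lambda]$, both measurable in $\alpha$, where $\Lambda<\infty$. If $\mu_t$ is the distribution of $x_t$, the update is
\begin{equation}\label{eq:cont}
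x_{t+1}(\alpha)=u_{\mu_t}\big(x_t(\alpha),\rho(\alpha)\big).
\end{equation}
Krause's model is the case $\Lambda=1$, in which $\mu_t=U^t\mu_0$. We discard the null set of agents for which $x_t(\alpha)\notin\supp\mu_t$ at some time. Then $R_t:=R(\mu_t)$ equals $\sup_\alpha\norm{x_t(\alpha)}$ and is nonincreasing.

An initial condition is \emph{isotropic} if $(Qx_0,\rho)$ has the same distribution as $(x_0,\rho)$ for every orthogonal map $Q$. This property is preserved by \eqref{eq:cont}, because $u_\mu(Qx,\rho)=Qu_\mu(x,\rho)$ for isotropic $\mu$.

\subsection{Radial formalism}

An isotropic measure $\mu$ is the law of $s\omega$, where $\omega$ is uniform on the unit sphere and $s\geq0$ is independent of $\omega$. We denote the law of $s$ by $\nu$, or by $\nu_t$ when $\mu=\mu_t$. We fix a unit vector $e$.

\begin{lem}\label{lem:radial}
Let $\mu$ be isotropic and $r\geq0$.

(a) If $\mu(B(re,\rho))>0$, then $u_\mu(re,\rho)$ is a nonnegative multiple of $e$. It is nonzero if and only if $\nu$ gives positive mass to the open interval $(|\rho-r|,\rho+r)$.

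(b) The sphere $\partial B(re,1)$ has $\mu$-measure $\nu(\{1\})$ if $r=0$, $\nu(\{0\})$ if $r=1$, and 0 otherwise.
\end{lem}
\begin{IEEEproof}
For $r,s>0$, we have $s\omega\in B(re,\rho)$ if and only if
\begin{equation*}
\omega\cdot e>\frac{r^2+s^2-\rho^2}{2rs}.
\end{equation*}
The integral of $\omega$ over this cap is a positive multiple of $e$ when the right-hand side is in $(-1,1)$, that is, when $|\rho-r|<s<\rho+r$. Otherwise it is zero. The case of equality defines a hyperplane section of the unit sphere, which is a null set because $d\geq2$. The cases $r=0$ and $s=0$ are immediate.
\end{IEEEproof}

\subsection{Convergence}

We first describe the agents whose next opinion has almost the largest possible norm. The neighbors of such an agent must be concentrated near one point of the outer sphere. By isotropy, this is possible only if its confidence ball is almost tangent to that sphere from the inside. The agent must then see very little mass at smaller radii.

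\begin{lem}\label{lem:jump}
Fix $b>0$, $\Lambda\geq1$ and $\eta>0$. There is $\eps\in(0,\eta)$ such that the following holds. If $\mu$ is isotropic, $R(\mu)\leq b+\eps$, $x\in\supp\mu$, $\rho\in[1,\Lambda]$ and $\norm{u_\mu(x,\rho)}>b-\eps$, then
\begin{gather}
\big|\norm{x}-(b-\rho)\big|<\eta,\label{eq:jump1}\\
\nu\big([b-2\rho+\eta,b-\eta]\big)\leq\eta\,\nu\big((b-\eta,\infty)\big).\label{eq:jump2}
\end{gather}
\end{lem}
\begin{IEEEproof}
Otherwise there are counterexamples $(\mu_j,x_j,\rho_j)$ with $\eps_j\to0$. After rotating and passing to a subsequence, we may assume that $x_j=r_je$, $r_j\to r\in[0,b]$ and $\rho_j\to\rho$. Let $P_j$ be $\mu_j$ conditioned on $B_j=B(x_j,\rho_j)$. By Lemma \ref{lem:radial}, its mean tends to $be$. Its total variance is at most $(b+\eps_j)^2-(b-\eps_j)^2$ for large $j$. Hence $P_j\to\delta_{be}$, and in particular $b-r\leq\rho$.

Suppose that $b-r<\rho$. Since $d\geq2$, there is a rotation $Q$ such that $be$ and $Q(be)$ are distinct points of $B(re,\rho)$. For a small enough ball $N$ centered at $be$, the sets $N$ and $QN$ are disjoint and lie in $B_j$ for large $j$. They have equal mass, so $P_j(N)\leq1/2$, a contradiction. Thus $r=b-\rho$, and \eqref{eq:jump1} holds for large $j$.

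Let $K_j=[b-2\rho_j+\eta,b-\eta]\cap[0,\infty)$. For large $j$ and all $s\in K_j$, the ball $B_j$ contains $B(se,\eta/2)$. It therefore contains a fraction at least $c$ of the sphere of radius $s$, where $c>0$ is the probability that $\norm{\omega-e}<\eta/(2b)$. Consequently,
\begin{equation*}
\frac{c\,\nu_j(K_j)}{\nu_j((b-\eta,\infty))}\leq\frac{P_j\{\norm{y}\leq b-\eta\}}{P_j\{\norm{y}>b-\eta\}}\to0 .
\end{equation*}
So \eqref{eq:jump2} also holds for large $j$, contrary to our assumption.
\end{IEEEproof}

If the radius is to stay almost constant, the outer layer must thus be replaced at each step by a much lighter one. The old layer must then get out of sight of the next agents to jump, and this requires a step about twice as long as theirs. With bounded confidence bounds, this cannot go on.

\begin{thm}\label{thm:finite}
For all $d\geq2$, $L<\infty$ and $1\leq\Lambda<\infty$, there is an integer $T$ such that every isotropic initial condition of \eqref{eq:cont} with $R_0\leq L$ satisfies $x_T(\alpha)=0$ for almost every $\alpha$.
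\end{thm}
\begin{IEEEproof}
Choose $k$ with $(3/2)^k>\Lambda$, and fix $b\geq1/2$. Let $\eta_0=1/4$, and let $\eta_{t+1}<\eta_t$ be the number $\eps$ that Lemma \ref{lem:jump} associates with $\eta=\eta_t$. We claim that
\begin{equation}\label{eq:drop}
R_0\leq b+\eta_{2k}\quad\Longrightarrow\quad R_{2k}\leq b-\eta_{2k}.
\end{equation}
Assume that $R_0\leq b+\eta_{2k}$, and define the outer layers
\begin{equation*}
A_t=\{\alpha:\norm{x_t(\alpha)}>b-\eta_t\},\qquad 0\leq t\leq2k.
\end{equation*}
By Lemma \ref{lem:jump}, every $\alpha\in A_{t+1}$ satisfies
\begin{gather}
\big|\norm{x_t(\alpha)}-(b-\rho(\alpha))\big|<\eta_t,\label{eq:layer1}\\
\nu_t\big([b-2\rho(\alpha)+\eta_t,b-\eta_t]\big)\leq\eta_t|A_t|.\label{eq:layer2}
\end{gather}
It follows from \eqref{eq:layer1} that $A_t$ and $A_{t+1}$ are disjoint. Also, if $A_{t+1}$ is nonempty then $|A_t|>0$, since $R_t\geq R_{t+1}>b-\eta_t$.

We next show that
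\begin{equation}\label{eq:lighter}
|A_{t+1}|\leq\eta_t|A_t|.
\end{equation}
If $A_{t+1}$ is nonempty, pick $\alpha$ in it with $\rho(\alpha)\geq\sup_{A_{t+1}}\rho-1/2$. By \eqref{eq:layer1}, every $\beta\in A_{t+1}$ satisfies
\begin{equation*}
b-\rho(\alpha)-\tfrac12-\eta_t\leq\norm{x_t(\beta)}\leq b-1+\eta_t .
\end{equation*}
Since $\rho(\alpha)\geq1$ and $\eta_t\leq1/4$, this range lies in the interval in \eqref{eq:layer2}. This proves \eqref{eq:lighter}.

Now let $\alpha\in A_{t+2}$, so that $|A_t|>0$. Suppose that every $\beta\in A_t$ has $\rho(\beta)\leq\frac32\rho(\alpha)$. Such an agent moves by less than $\rho(\beta)$ and does not belong to $A_{t+1}$. As $\eta_t+\eta_{t+1}\leq\rho(\alpha)/2$, we get
\begin{equation*}
b-2\rho(\alpha)+\eta_{t+1}\leq\norm{x_{t+1}(\beta)}\leq b-\eta_{t+1}.
\end{equation*}
Inequality \eqref{eq:layer2} at time $t+1$ then gives $|A_t|\leq\eta_{t+1}|A_{t+1}|$, which contradicts \eqref{eq:lighter}. Hence some $\beta\in A_t$ has $\rho(\beta)>\frac32\rho(\alpha)$. If $A_{2k}$ were nonempty, $k$ applications of this fact would produce a confidence bound larger than $\Lambda$. This proves \eqref{eq:drop}.

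The number $\eta_{2k}$ depends only on $b$, $d$ and $\Lambda$. Finitely many of the intervals $(b-\eta_{2k},b+\eta_{2k})$, say $N$, cover $[1/2,L]$. By \eqref{eq:drop}, applied from an arbitrary starting time, the nonincreasing sequence $(R_t)$ spends at most $2k$ steps in each of them. Thus $R_{2kN}<1/2$. At the next step, all agents move to the mean opinion, which is 0.
\end{IEEEproof}

Theorem \ref{thm:finite} needs no connectedness assumption. It fails for $d=1$, even for regular initial conditions and $\Lambda=1$ \cite{WH}.

\subsection{Convergence time}

From now on $\Lambda=1$. For isotropic $\mu$ of finite radius, let $\tau(\mu)$ be the first time $t$ at which $U^t\mu=\delta_0$. By Theorem \ref{thm:finite}, it has a finite maximum $T(L)$ over isotropic laws of radius at most $L$.

For $r\in\supp\nu$, let $\pi_r$ be the law of $\norm{y}$ when $y$ has law $\mu$ conditioned on $B(re,1)$. Put
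\begin{equation*}
m(r)=\norm{u_\mu(re)},\qquad M(r)=\int s\,d\pi_r(s).
\end{equation*}
Then $m\leq M$, and the radial law of $U\mu$ is the image of $\nu$ under $m$. The difference $M-m$ is the effect of curvature. To compute it, set
\begin{equation*}
p=\frac{d-1}{2},\qquad\gamma=\frac{p}{p+1}=\frac{d-1}{d+1},
\end{equation*}
and $q(r,s)=\max\{0,1-(r-s)^2\}$.

\begin{lem}\label{lem:caps}
For $r\in\supp\nu$ with $r\geq2$, we have
\begin{equation}\label{eq:weights}
d\pi_r(s)=\frac{a(r,s)}{D(r)}\,d\nu(s),
\end{equation}
where $a(r,s)=(1+O(1/r))\,q(r,s)^p$ and $D(r)=\int a(r,s)\,d\nu(s)$. Moreover,
\begin{equation}\label{eq:curvature}
M(r)-m(r)=\big(1+O(1/r)\big)\frac{\gamma}{2r}\int q(r,s)\,d\pi_r(s).
\end{equation}
The implied constants depend only on $d$.
\end{lem}
\begin{IEEEproof}
Let $z=1-\omega\cdot e$. Since $\norm{s\omega-re}^2=(r-s)^2+2rsz$, the point $s\omega$ lies in $B(re,1)$ exactly when $|r-s|<1$ and $z<q(r,s)/(2rs)$. The density of $z$ is proportional to $(z(2-z))^{p-1}$. On the range in question, it is a constant times $z^{p-1}(1+O(r^{-2}))$. Up to factors $1+O(r^{-2})$, the cap therefore has probability proportional to $(q/(rs))^p$, and the mean of $z$ on it is $\gamma q/(2rs)$. The first statement follows because $s/r=1+O(1/r)$. The second follows from $s\omega\cdot e=s-sz$.
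\end{IEEEproof}

A large sphere of radius $r$ thus contracts at speed about $\gamma/(2r)$, as in motion by mean curvature. Because of the jumps described in Lemma \ref{lem:jump}, the radius of a general isotropic measure need not decrease at this rate at every step. We use instead
\begin{equation*}
S(\mu)=\sup_{r\in\supp\nu}M(r),
\end{equation*}
which satisfies $R(U\mu)\leq S(\mu)\leq R(\mu)$. The next lemma is proved in Appendix \ref{app:speed}.

\begin{lem}\label{lem:speed}
For every $\eps\in(0,1/4)$ there is $b_0$ with the following property. If $\mu$ is isotropic, $b=R(\mu)\in[b_0,\infty)$ and $S(\mu)>b-b^{-1/2}$, then
\begin{equation*}
S(U\mu)\leq S(\mu)-(1-2\eps)\frac{\gamma}{2b}.
\end{equation*}
\end{lem}

\begin{thm}\label{thm:time}
For $d\geq2$ and $\Lambda=1$, we have $T(L)=(1+o(1))L^2/\gamma$ as $L\to\infty$. The uniform law $\mu$ on the sphere of radius $L$ also satisfies $\tau(\mu)=(1+o(1))L^2/\gamma$.
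\end{thm}
\begin{IEEEproof}
Fix $\eps$, and take $b_0$ from Lemma \ref{lem:speed}. The sequence $S_t=S(\mu_t)$ is nonincreasing. Consider the times at which $R_t\geq b_0$.

If $S_t\leq R_t-R_t^{-1/2}$, then $R_{t+1}\leq R_t-L^{-1/2}$. This happens at most $L^{3/2}$ times. At the other times, Lemma \ref{lem:speed} gives $S_t^2-S_{t+1}^2\geq(1-3\eps)\gamma$, after increasing $b_0$ if necessary. Therefore
\begin{equation*}
T(L)\leq\frac{L^2}{(1-3\eps)\gamma}+L^{3/2}+T(b_0).
\end{equation*}
Since $\eps$ is arbitrary, this proves the upper bound.

A uniform law on a sphere remains uniform on a sphere. By \eqref{eq:curvature}, its radius satisfies $R_t^2-R_{t+1}^2=\gamma+O(1/R_t)$ as long as $R_t\geq2$. This gives the matching lower bound.
\end{IEEEproof}

\subsection{Unbounded opinions}

When the support is unbounded, there is no outer sphere, and we must rule out that mass drifts to infinity. Curvature prevents this, as the following estimate shows. Its proof is in Appendix \ref{app:moment}.

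\begin{prop}\label{prop:moment}
Let $\kappa>0$ and $\Phi(\mu)=\int e^{\kappa\norm{x}^2}d\mu(x)$. There are $\lambda<1$ and $C<\infty$, depending only on $\kappa$ and $d$, such that $\Phi(U\mu)\leq\lambda\Phi(\mu)+C$ for every isotropic $\mu$.
\end{prop}

\begin{thm}\label{thm:unbounded}
Let $d\geq2$, and let $\mu$ be isotropic with $\int e^{\kappa\norm{x}^2}d\mu(x)<\infty$ for some $\kappa>0$. Then $U^t\mu$ converges weakly to $\delta_0$.
\end{thm}
\begin{IEEEproof}
Let $\mu_t=U^t\mu$ and $\Delta_t(x)=u_{\mu_t}(x)-x$. By Proposition \ref{prop:moment}, $\Phi(\mu_t)$ is bounded. Hence $(\mu_t)$ is tight, and $\norm{x}$ is uniformly integrable.

Let $K$ be a cube of diameter less than 1. By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\begin{align*}
E(\mu_{t+1})-E(\mu_t)&\geq\iint_{K\times K}\norm{\Delta_t(x)+\Delta_t(y)}^2d\mu_t\,d\mu_t\\
&\geq2\mu_t(K)\int_K\norm{\Delta_t}^2d\mu_t\\
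&\geq2\Big(\int_K\norm{\Delta_t}\,d\mu_t\Big)^2.
\end{align*}
The left-hand side tends to 0. Since $\norm{\Delta_t}<1$, uniform integrability gives $\int\norm{x}\norm{\Delta_t}\,d\mu_t\to0$. By \eqref{eq:virial}, $\langle\norm{x-y}^2\rangle_{\mu_t}\to0$.

Any weak limit point $\mu^*$ is isotropic, and satisfies $\langle\norm{x-y}^2\rangle_{\mu^*}=0$ by lower semicontinuity. Distinct points of its support are thus at least 1 apart. As the support is invariant under small rotations, $\mu^*=\delta_0$.
\end{IEEEproof}

\section{Relation between the discrete and the continuous-agent models}\label{sec:link}

The operator $U$ can be discontinuous at measures for which a positive proportion of pairs are at distance exactly 1. For an isotropic measure, such pairs require an atom at the origin together with mass on the unit sphere.

\begin{prop}\label{prop:continuity}
Let $\hat\mu_n\to\mu$ weakly, where the $\hat\mu_n$ are arbitrary probability measures.

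(a) If $x_n\to x$, $\mu(B(x,1))>0$ and $\mu(\partial B(x,1))=0$, then $u_{\hat\mu_n}(x_n)\to u_\mu(x)$.

(b) If $\mu$ is isotropic and $\nu(\{0\})\nu(\{1\})=0$, then $U\hat\mu_n\to U\mu$ weakly.
\end{prop}
\begin{IEEEproof}
The translates of $\hat\mu_n$ by $-x_n$ converge weakly to the translate of $\mu$ by $-x$. The functions $\mathbf 1_{B(0,1)}(y)$ and $y\mathbf 1_{B(0,1)}(y)$ are bounded, and continuous almost everywhere for the limit. Their integrals converge, which proves (a).

Under the assumptions of (b), Lemma \ref{lem:radial}(b) shows that (a) applies to $\mu$-almost every $x$. By Skorokhod's representation theorem, there are random variables $X_n$ and $X$ with laws $\hat\mu_n$ and $\mu$ such that $X_n\to X$ almost surely. Then $u_{\hat\mu_n}(X_n)\to u_\mu(X)$ almost surely.
\end{IEEEproof}

Connectedness of the support keeps a trajectory away from the discontinuities. It plays the part that regularity plays in \cite{BHT}.

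\begin{lem}\label{lem:admissible}
If $\mu$ is admissible and $R(\mu)\geq1$, then $U\mu$ is admissible. If in addition $R(\mu)<\infty$, then $R(U\mu)>R(\mu)-1$.
\end{lem}
\begin{IEEEproof}
The set $J=\supp\nu\setminus\{0\}$ is an interval of full $\nu$-measure. Since $\nu(\{0\})=0$, Lemma \ref{lem:radial}(b) and Proposition \ref{prop:continuity}(a) show that $m$ is continuous on $J$. The radial law of $U\mu$ therefore has as its support the closure of $m(J)$, which is an interval. As $d\geq2$, the support of $U\mu$ is connected.

For $r\in J$, the point $\max\{r,1\}$ belongs to $J$, because $R(\mu)\geq1$. It also belongs to the open interval $(|1-r|,1+r)$, which thus has positive $\nu$-measure. By Lemma \ref{lem:radial}(a), $m(r)>0$. Hence $U\mu$ has no atom at the origin.

Finally, if $b=R(\mu)<\infty$, then $b\in J$ and $R(U\mu)\geq m(b)>b-1$.
\end{IEEEproof}

Along the trajectory of an admissible $\mu$, each $\mu_t=U^t\mu$ is therefore admissible or has radius less than 1. In both cases $\nu_t(\{0\})\nu_t(\{1\})=0$. By Proposition \ref{prop:continuity}(b) and induction,
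\begin{equation}\label{eq:horizon}
\hat\mu_n\to\mu\quad\Longrightarrow\quad U^t\hat\mu_n\to\mu_t\ \text{ for every }t.
\end{equation}
Weak convergence says nothing about a vanishing fraction of the agents. To obtain exact consensus, we show that even these agents lag at most one step behind the outer sphere of the continuum.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $\tau=\tau(\mu)$ be as in Section \ref{sec:continuum}. Put $R_t=R(\mu_t)$ and $\hat R_t=\limsup_nR(U^t\hat\mu_n)$. We claim that
\begin{equation}\label{eq:lag}
\hat R_t<R_t+1\quad\Longrightarrow\quad\hat R_{t+1}\leq R_t .
\end{equation}
Along a subsequence, choose opinions $x_n\in\supp U^t\hat\mu_n$ whose updates have norms tending to $\hat R_{t+1}$, and such that $x_n\to x$. Then $\norm{x}<R_t+1$. If $\norm{x}\leq R_t-1$, the claim holds because opinions move by less than 1.

Otherwise $B(x,1)$ meets $\{y:\norm{y}=R_t\}$, which is contained in $\supp\mu_t$. By \eqref{eq:horizon}, the fraction of agents that are neighbors of $x_n$ is bounded away from 0 for large $n$. For every $\eta>0$, the fraction of agents of norm at least $R_t+\eta$ tends to 0. Since the neighbors of $x_n$ have bounded norm, their average has norm at most $R_t+\eta+o(1)$. This proves \eqref{eq:lag}.

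We always have $R_t<R_{t+1}+1$. This is trivial if $R_t<1$, and follows from Lemma \ref{lem:admissible} otherwise. Starting from \eqref{eq:outliers}, induction with \eqref{eq:lag} gives $\hat R_{t+1}\leq R_t$ for all $t$. In particular, $\hat R_{\tau+1}=0$. For large $n$, all agents are neighbors at time $\tau+1$. They agree at time $\tau+2$, on a value that tends to 0.

For $t<\tau$, the measure $\mu_t$ is not a point mass. By \eqref{eq:horizon}, neither is $U^t\hat\mu_n$ for large $n$. The last assertion follows from Theorem \ref{thm:time}, since the uniform law on a sphere is admissible.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:main}]
There is a weakly open set $\mathcal N$ containing $\mu$ such that every empirical measure in $\mathcal N$ of radius at most $L+1/2$ reaches consensus by time $\tau(\mu)+2$. Otherwise, as the weak topology is metrizable, some sequence would contradict Theorem \ref{thm:main}.

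Let $\mu'\in\mathcal N$ have radius at most $L+1/2$. There are bounded continuous functions $f_1,\dots,f_k$ and $\eta>0$ such that $\mathcal N$ contains every $\hat\mu$ with $|\int f_i\,d\hat\mu-\int f_i\,d\mu'|<\eta$ for all $i$. By Hoeffding's inequality, the empirical measure of $n$ independent samples from $\mu'$ lies in $\mathcal N$ with probability at least $1-Ce^{-cn}$. This proves (a) and (b). For (c), the empirical measure of the grid converges to the uniform law on $B(0,L)$ as $h\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:gauss}]
Almost surely, the empirical measures $\hat\mu_n$ converge weakly to $\mu$. By \eqref{eq:giant}, \eqref{eq:horizon} and the continuity of $E$, the lower limit of the fraction of agents in the largest final cluster is at least $E(U^t\mu)$, for every $t$. By Theorem \ref{thm:unbounded}, $E(U^t\mu)\to E(\delta_0)=1$.
\end{IEEEproof}

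\section{Conclusions and open questions}\label{sec:concl}

We have shown that, for $d\geq2$, a large uniform population on a ball reaches consensus whatever the radius of the ball. Any final fragmentation observed for such a population is an effect of its finite size. The cause is curvature. On the line, a group that separates from the others can come to rest. An isotropic group in higher dimension keeps contracting until it reaches the center.

The main open question is how large $n$ must be. Our compactness arguments give no estimate. A thin ring in the plane looks locally like a uniform distribution on a line, on which small perturbations grow exponentially, and it must survive for about $3L^2$ steps. This suggests that $n$ must be exponential in $L^2$, but we have not proved it.

Two of our results stop short of exact consensus for finite systems. For Gaussian opinions, we do not know whether the remaining $o(n)$ agents join the main cluster. For unequal confidence bounds, Theorem \ref{thm:finite} concerns only the continuum, because we lack analogues of Lemma \ref{lem:admissible} and of \eqref{eq:lag}.

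Finally, Corollary \ref{cor:main}(b) tolerates a departure from isotropy whose size depends on $L$. It would be interesting to know whether balls are the only convex bodies all of whose dilates lead to consensus as $n\to\infty$. Our methods say nothing about long intervals or large squares.

\appendices

\section{Proof of Lemma \ref{lem:speed}}\label{app:speed}

We take $b$ large in terms of $\eps$ and $d$, and let $C$ denote constants depending only on $\eps$ and $d$. We use the following consequence of \eqref{eq:weights}. If $r\in\supp\nu$ is large, and $q(r,s)\geq c\,q(r,s')$ for all $s\in F$ and $s'\in G$, then
\begin{equation}\label{eq:compare}
\pi_r(F)\,\nu(G)\geq\tfrac14c^p\,\pi_r(G)\,\nu(F).
\end{equation}
Indeed, $a(r,s)\geq\frac14c^pa(r,s')$, and we integrate over $F\times G$.

\begin{IEEEproof}
Write $S=S(\mu)$, $\delta=\gamma/(2b)$, $\theta=b^{-1/4}$ and $S^-=S-(1-\eps)\delta$. Let
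\begin{equation*}
O=[b-\theta,b],\qquad J=[b-1-\theta,b-\theta).
\end{equation*}
Call $r\in\supp\nu$ \emph{slow} if $m(r)>S^-$. If no $r$ is slow, then $S(U\mu)\leq R(U\mu)\leq S^-$ and we are done. We assume from now on that some $r$ is slow.

\emph{Step 1: slow radii lie in $J$.} A slow $r$ satisfies $b-M(r)\leq\theta^2+\delta\leq2\theta^2$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\pi_r(O)\geq1-2\theta,
\end{equation}
and so $r>b-1-\theta$. If $r>b-\eps$, then $q(r,\cdot)\geq1-\eps^2$ on $O$. Equation \eqref{eq:curvature} would then give
\begin{equation*}
m(r)\leq S-(1-C/b)(1-\eps^2)(1-2\theta)\delta\leq S^-.
\end{equation*}
Thus every slow $r$ lies in $(b-1-\theta,b-\eps]\subset J$.

\emph{Step 2: $J$ is much lighter than $O$.} Fix a slow $r$, and let $s\in J$ and $s'\in O$. If $s\geq r$, then $q(r,s)\geq q(r,s')$. If $s<r$, then $r-s\leq1+\theta-\eps\leq1-\eps/2$, so $q(r,s)\geq\eps/2$. We can therefore apply \eqref{eq:compare} with $F=J$, $G=O$ and $c=\eps/2$. Together with \eqref{eq:markov}, this gives $\nu(O)>0$ and
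\begin{equation}\label{eq:light}
\nu(J)\leq C\theta\,\nu(O).
\end{equation}

\emph{Step 3: the layer $O$ stays near the boundary.} Let $r\in O\cap\supp\nu$. The measure $\pi_r$ is carried by $O\cup J$, and $q(r,\cdot)\geq1/2$ on $O$. By \eqref{eq:compare} with $F=O$ and $G=J$, and by \eqref{eq:light}, we have $\pi_r(J)\leq C\theta$. Hence $M(r)\geq b-C\theta$, and \eqref{eq:curvature} gives $m(r)\geq b-1/4$. By Step 1, also $m(r)\leq S^-$.

\emph{Step 4: conclusion.} Let primes refer to $U\mu$, and put
\begin{equation*}
F=[b-1/4,S^-],\qquad G=(S^-,S].
\end{equation*}
Steps 1 and 3 give $\nu'(G)\leq\nu(J)$ and $\nu'(F)\geq\nu(O)$. Thus $\nu'(G)\leq C\theta\,\nu'(F)$.

Let $r\in\supp\nu'$ satisfy $\pi_r'(G)>0$, so that $b-2\leq r\leq b$. Take $s\in F$ and $s'\in G$. If $r\leq s$, then $q(r,s)\geq q(r,s')$. If $r>s$, then $q(r,s)\geq15/16$. By \eqref{eq:compare} for $U\mu$, we get $\pi'_r(G)\leq C\theta$. This bound therefore holds for every $r\in\supp\nu'$. Since $\nu'$ is carried by $[0,S]$,
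\begin{equation*}
M'(r)\leq S-(1-C\theta)(1-\eps)\delta\leq S-(1-2\eps)\delta
\end{equation*}
for all such $r$, as required.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:moment}}\label{app:moment}

\begin{IEEEproof}
We may assume that $\Phi(\mu)<\infty$. Let $W(s)=e^{\kappa s^2}$, so that $\Phi(U\mu)=\int W(m(r))\,d\nu(r)$. We fix a small $\eta\in(0,1/8)$, and then a large $r_0$. Below, $o(1)$ denotes quantities that tend to 0 as $r_0\to\infty$, uniformly in $\nu$ and in $r\geq r_0$. Constants $C_d$ depend only on $d$.

The radii $r<r_0$ contribute at most $W(r_0+1)$. We split $\supp\nu\cap[r_0,\infty)$ into three sets:
\begin{itemize}
\item $H_1$, where $\pi_r([r-\eta/4,r+\eta/4])\leq\eta^2$;
\item $H_2$, the other radii at which $W(M(r))\leq\eta\int W\,d\pi_r$;
\item $H_3$, the remaining radii.
\end{itemize}

Let $J$ be an interval of length $\ell\leq1/2$. For $r\in J\cap H_i$, equation \eqref{eq:weights} gives $D(r)\pi_r(J)\geq(1-o(1))(1-\ell^2)^p\nu(J)$. Hence, for every $s$,
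\begin{equation}\label{eq:incoming}
\int_{H_i\cap J}\frac{a(r,s)}{D(r)}\,d\nu(r)\leq\frac{1+o(1)}{(1-\ell^2)^p}\sup_{r\in H_i\cap J}\pi_r(J),
\end{equation}
where an empty supremum is 0. By Fubini's theorem, we also have
\begin{multline}\label{eq:fubini}
\int_{H_i}\int W\,d\pi_r\,d\nu(r)\\
=\int W(s)\int_{H_i}\frac{a(r,s)}{D(r)}\,d\nu(r)\,d\nu(s).
\end{multline}
Only radii $r\in(s-1,s+1)$ contribute to the inner integral on the right.

\emph{The set $H_1$.} Cover $(s-1,s+1)$ by at most $9/\eta$ intervals of length $\eta/4$. By \eqref{eq:incoming}, the inner integral in \eqref{eq:fubini} is at most $C_d\eta$. Jensen's inequality gives $W(m(r))\leq W(M(r))\leq\int W\,d\pi_r$. So $H_1$ contributes at most $C_d\eta\,\Phi(\mu)$.

\emph{The set $H_2$.} Cover $(s-1,s+1)$ by four intervals of length $1/2$. The inner integral in \eqref{eq:fubini} is then at most $C_d$. By its definition, $H_2$ also contributes at most $C_d\eta\,\Phi(\mu)$.

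\emph{The set $H_3$.} Let $r\in H_3$ and $M=M(r)\geq r-1$. Since $r\notin H_2$, Markov's inequality gives
\begin{equation}\label{eq:tail}
\pi_r\big((M+h,\infty)\big)\leq\eta^{-1}e^{-2\kappa Mh}\qquad(h>0).
\end{equation}
We integrate over $h$ and use that $M$ is the mean of $\pi_r$. This yields
\begin{equation*}
\int|s-M|\,d\pi_r(s)\leq\frac{1}{\kappa\eta M}=o(1).
\end{equation*}
Since $r\notin H_1$, it follows that $|M-r|\leq\eta/4+o(1)\leq\eta/2$. The interval $N_r=[r-\eta,r+\eta]$ therefore satisfies $\pi_r(N_r)=1-o(1)$. By \eqref{eq:tail}, the mass of $\pi_r$ to the right of $N_r$ is $o(1)/r$.

Let $\bar M$ be the mean of $\pi_r$ conditioned on $N_r$. The mass to the left of $N_r$ can only lower the mean, so $M\leq\bar M+o(1)/r$. On $N_r$ we have $q(r,\cdot)\geq1-\eta^2$. For large $r_0$, equation \eqref{eq:curvature} now gives $m(r)\leq\bar M-\gamma/(3r)$. As $\bar M+m(r)\geq3r/2$, we obtain $m(r)^2\leq\bar M^2-\gamma/2$. By Jensen's inequality,
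\begin{equation*}
W(m(r))\leq(1+o(1))\,e^{-\kappa\gamma/2}\int_{N_r}W\,d\pi_r .
\end{equation*}
We integrate over $H_3$ and exchange the integrals as in \eqref{eq:fubini}. For a given $s$, only radii in the single interval $[s-\eta,s+\eta]$ now contribute. By \eqref{eq:incoming}, the contribution of $H_3$ is at most
\begin{equation*}
(1+o(1))\,e^{-\kappa\gamma/2}(1-4\eta^2)^{-p}\,\Phi(\mu).
\end{equation*}

Adding the contributions gives $\Phi(U\mu)\leq\lambda\Phi(\mu)+W(r_0+1)$, with
\begin{equation*}
\lambda=(1+o(1))\,e^{-\kappa\gamma/2}(1-4\eta^2)^{-p}+2C_d\eta .
\end{equation*}
This is less than 1 if $\eta$ is small enough and $r_0$ is then large enough.
\end{IEEEproof}

\end{document}
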